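# The dimension-free complexity of uniformly sparse Linear Conic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear conic problems with small cones whose matrix has a fixed number of bounded entries in each row and column. The remaining data are sparse and normalized, and there is a primal-dual solution with known bounds $\|x^*\|_p\le X$ and $\|y^*\|_q\le Y$. Put $\gamma=XY/\epsilon$ and $\theta=\frac1p+\frac1q-1$. For $\theta>0$ we give a *deterministic* method that finds an $\epsilon$-solution in $\gamma^{1/\theta+o(1)}$ real-number operations in total, whatever the dimension. The exponent is exact: even a quantum algorithm needs $\gamma^{1/\theta-o(1)}$ queries to approximate the optimal value. For $\theta=0$ the number of queries is exponential in a power of $\gamma$, and for $\theta<0$ it has no dimension-free bound. The method is a multilevel scheme whose levels are defined by the *magnitudes* of the variables. It also applies to nonlinear monotone complementarity problems with sparse Lipschitz operators.

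**Keywords:** Convex optimization, huge-scale problems, sparse updates, extragradient methods, lower complexity bounds.

## 1 Introduction

**1. Motivation.** Consider the primal-dual pair

$$f^*=\min_{x\in K}\{\langle c,x\rangle:\ Ax=b\}=\max_{y\in R^m}\{\langle b,y\rangle:\ c-A^*y\in K^*\},\tag{1.1}$$

where $K$ is a product of $n$ small cones, and each row and column of $A$ has at most $\Delta$ nonzero entries. Extending [17], Nesterov and Shpirko [18] solve (1.1) with sparse $b$ and $c$ by $O(1/\epsilon^2)$ subgradient steps, each costing $O(\Delta^2\log n)$ operations. Thus the dimension almost disappears from the estimate. Its place is taken by the Euclidean norm of $y^*$ and a weighted $\ell_1$-norm of $x^*$. Their experiments single out the size of $y^*$, which enters quadratically, as the main obstacle.

This raises two questions. Is the quadratic dependence the price of sparse updates? And which bounds on the solution allow us to forget the dimension at all?

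We answer both for fixed $\Delta$ and all pairs of $\ell_p$-norms. Assume that $\|x^*\|_p\le X$ and $\|y^*\|_q\le Y$, and that the data are normalized as in Section 4. Denote

$$\gamma=\frac{XY}{\epsilon},\qquad \theta=\frac1p+\frac1q-1 .\tag{1.2}$$

For sparse $b$ and $c$, the worst-case complexity over all dimensions is as follows (Theorems 3 and 4).

| | Deterministic upper bound | Lower bound, also for quantum algorithms |
|---|---|---|
| $\theta>0$ | $\gamma^{1/\theta+o(1)}$ operations | $\gamma^{1/\theta-o(1)}$ queries |
| $\theta=0$ | $2^{O(\gamma)}$ queries | $2^{\Omega(\gamma^{1/7})}$ queries |
| $\theta<0$ | none | unbounded for a constant $\gamma$ |

The first upper bound is for computing a primal-dual $\epsilon$-solution. All other entries are for approximating $f^*$.

The setting of [18] is $(p,q)=(1,2)$, so its exponent $2$ cannot be improved. However, this exponent is caused by the norms and not by the sparse updates. For $p=q=1$ the *whole computation* takes $\gamma^{1+o(1)}$ operations. This is essentially the number of *iterations* of the smoothing and mirror-prox methods [15, 16], each of which needs a full matrix-vector product.

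Both cases follow from one estimate that involves no choice of norm (Theorem 2). Measure the solution in units of the tolerance, discard the blocks smaller than one unit, and add up the norms of the others. Our cost is almost linear in this sum.

The closest earlier results concern bilinear games with $\ell_1$ and $\ell_2$ constraints. For fixed $\Delta$, the randomized method of [10] has a sparse implementation with cost $\tilde O(\gamma^2)$; see [3]. Variance reduction [6] gives the randomized bound $\tilde O(\mathrm{nnz}+\sqrt{\mathrm{nnz}}\,\gamma)$, where $\mathrm{nnz}$ is the number of nonzeros of $A$. Related bounds for $\ell_\infty$-regression appear in [20]. For $p=q=1$ and dense $b,c$, our bound is $(\mathrm{nnz}+\gamma)^{1+o(1)}$, without randomization. The methods of [12] need fewer than $\gamma$ matrix-vector products, but these products are full. A cost proportional to the mass of the solution is familiar from the push method for PageRank [1], which relies on the signs of the matrix.

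On the negative side, exponential lower bounds for the local solution of linear systems are given in [2]. For quantum lower bounds for Linear Programming in terms of the dimension, see [4].

Our basic step is the extragradient step [15], analyzed through relative Lipschitz continuity as in [7]. The prox-function is a smoothed entropy similar to that of [9]. Leaving part of the operator to an inner loop is the idea of sliding [13], and the recursion resembles recursive preconditioning [21]. The new element is a nonlinear splitting of the operator by the magnitudes of the variables. Variables of size $\tau$ need about $\tau$ steps, but a vector of mass $M$ has at most $M/\tau$ of them. So every level costs about $M$.

The lower bounds combine secret sharing [19], polynomial checking in the style of [14], and the polynomial method [5], used as in [11].

Our estimates are asymptotic. The factor $\gamma^{o(1)}$ is large, and we make no claim about practical performance or about the best dependence on $\Delta$.

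**2. Contents.** Section 2 presents the method for sparse monotone complementarity problems and proves its accuracy. Section 3 gives an implementation whose cost does not depend on the dimension. In Section 4 we apply it to (1.1). Section 5 contains the lower bounds and the case $\theta\le0$.

**3. Notation and generalities.** Vectors are divided into blocks, $z=(z_i)$. The Euclidean norm of a block is $|z_i|$, and $\|z\|_t$ is the $\ell_t$-norm of the sequence $(|z_i|)$. The exponent conjugate to $t$ is $t'$. We denote

$$J_\tau(z)=\{i:\ |z_i|>\tau\},\qquad \mu(z)=\sum_{i\in J_1(z)}|z_i| .$$

Thus $|J_\tau(z)|\le\mu(z)/\tau$ for $\tau\ge1$. The dual of a cone $Z$ is $Z^*$, and $\pi_Z$ is the Euclidean projection onto $Z$.

Each of the following counts as one *operation*: real arithmetic or comparison, evaluation of $\exp$ or $\ln$, comparison of two indices, projection onto one small cone, and access to the data of one block. The letter $C$ denotes constants that depend only on $\Delta$ and may change from line to line. In Sections 4 and 5 they may also depend on $p$ and $q$.

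## 2 Multilevel method for sparse complementarity problems

Let $Z$ be a finite product of closed convex cones $Z_i$, lying in Euclidean spaces of dimension at most $\Delta$. Each index $i$ has a neighborhood $\mathcal N(i)\ni i$ of at most $\Delta$ indices, and $j\in\mathcal N(i)$ if and only if $i\in\mathcal N(j)$. Put $\mathcal N(U)=\bigcup_{i\in U}\mathcal N(i)$. Let the operator $S$ satisfy, for all $z,w\in Z$,

$$S(0)=0,\qquad\langle S(z)-S(w),z-w\rangle\ge0,\qquad |S_i(z)-S_i(w)|\le\sum_{j\in\mathcal N(i)}|z_j-w_j| .\tag{2.1}$$

We look for $z$ such that

$$z\in Z,\qquad S(z)-g\in Z^*,\qquad\langle S(z)-g,z\rangle=0.\tag{2.2}$$

Access to block $i$ provides $\mathcal N(i)$, $g_i$, or a value of $S_i$. We are also given a list $I_0$ containing all $i$ with $-g_i\notin Z_i^*$. These are the blocks in which $z=0$ violates (2.2). Our assumption is that, for a known number $M$,

$$\text{problem (2.2) has a solution }\bar z\text{ with }\ |I_0|+\mu(\bar z)\le M.\tag{2.3}$$

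Since $M$ is only an upper bound, we may suppose that it exceeds any required constant.

We use the prox-function

$$\psi(z)=\sum_i\varphi(|z_i|),\qquad\varphi(t)=(1+t)\ln(1+t)-t,$$

with the distance $V(z,w)=\psi(z)-\psi(w)-\langle\nabla\psi(w),z-w\rangle$. The map

$$\Phi(v)=\arg\min_{u\in Z}\{\psi(u)-\langle v,u\rangle\}$$

acts blockwise. If $a=\pi_{Z_i}(v_i)$, then $\Phi_i(v)=(e^{|a|}-1)\,a/|a|$, which is understood as zero for $a=0$. For the analysis, denote $\nu(a)=\sqrt{1+|a|}$ and

$$\rho_i(z,w)=\frac{|z_i-w_i|}{\max\{\nu(z_i),\nu(w_i)\}},\qquad \rho^2(z,w)=\sum_i\rho_i^2(z,w),\qquad\omega(z)=\sum_i(\nu(z_i)-1)^2 .$$

**Lemma 1** *For all $z,w$ we have $|\nu(z_i)-\nu(w_i)|\le\rho_i(z,w)$. Moreover, with $\rho=\rho(z,w)$,*

$$\rho^2\le2\min\{V(z,w),V(w,z)\},\tag{2.4}$$

$$|\omega^{1/2}(z)-\omega^{1/2}(w)|\le\rho\le\|z-w\|_2\le\rho\,(1+\omega^{1/2}(z)+\rho),\tag{2.5}$$

$$\tfrac16\mu(z)\le\omega(z)\le\|z\|_1.\tag{2.6}$$

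**Proof:** The first claim follows from $\nu(a)-\nu(b)=(|a|-|b|)/(\nu(a)+\nu(b))$. By the triangle inequality it gives the first part of (2.5). It also gives $1\le\max\{\nu(z_i),\nu(w_i)\}\le1+\omega^{1/2}(z)+\rho$, which proves the rest of (2.5).

At $|a|=t$, the Hessian of $\varphi(|a|)$ has eigenvalues $\frac1{1+t}$ and $\frac{\ln(1+t)}t\ge\frac1{1+t}$. This proves (2.4). Finally, $(\sqrt{1+t}-1)^2/t$ is increasing, is less than one, and exceeds $\frac16$ at $t=1$. This proves (2.6). □

Now we split the operator. Let $\chi(t)=\min\{1,\max\{0,2-t\}\}$. For $\tau\ge1$, let $z^\tau\in Z$ be the vector with blocks $\chi(|z_i|/\tau)z_i$, and define

$$F_i^\tau(z)=\chi(|z_i|/\tau)\,S_i(z^\tau),\qquad G^\tau=S-F^\tau .$$

Since $|z_i^\tau|\le\tau$, and since the truncation does not change blocks of norm at most $\tau$, we have

$$\|F^\tau(z)\|_\infty\le\Delta\tau,\qquad G_i^\tau(z)=0\quad\text{for } i\notin\mathcal N(J_\tau(z)).\tag{2.7}$$

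So $G^\tau(z)$ is sparse. The other part has Lipschitz constant $O(\tau)$ relative to $\psi$.

**Lemma 2** *The operator $G^\tau$ is $C$-Lipschitz in $\|\cdot\|_2$. There is a constant $C_1$ such that, for all $z,w,u\in Z$,*

$$|\langle F^\tau(w)-F^\tau(z),w-u\rangle|\le C_1\tau\,[\rho^2(w,z)+\rho^2(w,u)].\tag{2.8}$$

**Proof:** Let $f(a)$ be either $\tau\chi(|a|/\tau)$ or $\chi(|a|/\tau)a$. This map is 2-Lipschitz, is bounded by $\tau$, and vanishes for $|a|\ge2\tau$. Put $t=\max\{|a|,|b|\}$. We claim that

$$|f(a)-f(b)|\le5\sqrt\tau\,\frac{|a-b|}{\sqrt{1+t}} .$$

For $t\le4\tau$ this follows from $1+t\le5\tau$. For $t>4\tau$, either both values vanish or $|a-b|\ge t/2$. In the latter case the right-hand side exceeds $\tau$, while the left-hand side is at most $\tau$.

Denote $D_i=|F_i^\tau(w)-F_i^\tau(z)|$, $\rho_i=\rho_i(w,z)$ and $\rho_i'=\rho_i(w,u)$. Then

$$D_i\le\Delta\tau\,|\chi(|w_i|/\tau)-\chi(|z_i|/\tau)|+\sum_{j\in\mathcal N(i)}|w_j^\tau-z_j^\tau|\le C\sum_{j\in\mathcal N(i)}\min\{|w_j-z_j|,\sqrt\tau\rho_j\}.$$

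Together with (2.1), this proves the first statement.

If $D_i\ne0$, then $\min\{|w_i|,|z_i|\}<2\tau$. By Lemma 1, both $\nu(w_i)$ and $\nu(u_i)$ are then at most $\sqrt{3\tau}+\rho_i+\rho_i'$. Using also $D_i\le2\Delta\tau$, we get

$$D_i|w_i-u_i|\le D_i\sqrt{3\tau}\,\rho_i'+D_i\rho_i'(\rho_i+\rho_i')\le C\tau\rho_i'\Big(\rho_i'+\sum_{j\in\mathcal N(i)}\rho_j\Big).$$

Summation over $i$ gives (2.8). □

Let us fix the parameters. With a constant $C_2$ chosen in Theorem 1, put

$$B=\big\lceil e^{\sqrt{\ln M\ln\ln M}}\big\rceil,\qquad N=\lceil B\ln^2M\rceil,\qquad\lambda_0=\max\{16C_1,\ 12\Delta(\Delta+1)\},$$

$$\tau_\ell=B^\ell,\qquad\lambda_\ell=\lambda_0\tau_\ell,\qquad G_\ell=G^{\tau_\ell},\qquad M_\ell=M(C_2\ln M)^{\ell+1},\qquad\delta_\ell=M^{-2\ell-3}.$$

Let $L$ be the first level with $\tau_L\ge6M_L$. For large $M$,

$$L\le2\sqrt{\ln M/\ln\ln M},\qquad(\ln M)^{L}\le B^{2},\qquad M_{L+1}\le MB^{C}\le M^{3/2}.\tag{2.9}$$

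For an arbitrary right-hand side $g$, the problem of level $\ell$ is

$$P_\ell(g):\qquad z=\Phi\big((g-G_\ell(z))/\lambda_\ell\big).$$

This is the variational inequality on $Z$ with the continuous operator $T=G_\ell+\lambda_\ell\nabla\psi-g$. By (2.1) and (2.7),

$$\langle T(z),z\rangle\ge\sum_i|z_i|\big(\lambda_\ell\ln(1+|z_i|)-\Delta\tau_\ell-|g_i|\big).$$

The right-hand side is positive outside a bounded set, so a solution exists [8, Section 2.2]. It is unique, since (2.4) and (2.8) give $\langle T(w)-T(z),w-z\rangle\ge(\lambda_\ell-2C_1\tau_\ell)\rho^2(w,z)$.

The problem of level zero is a sparse perturbation of (2.2).

**Lemma 3** *Under assumption (2.3), the solution $z^\circ$ of $P_0(g)$ solves (2.2) with $g$ replaced by $g+e$, where*

$$\|e\|_\infty\le C\ln M,\qquad\|z^\circ\|_1+|\operatorname{supp}z^\circ|+|\operatorname{supp}e|\le CM\ln M.\tag{2.10}$$

**Proof:** The first statement holds with $e=F^1(z^\circ)-\lambda_0\nabla\psi(z^\circ)$. By (2.7), $z^\circ_i=0$ outside $I_0\cup\mathcal N(J_1(z^\circ))$. Since $\varphi(t)\ge t/3$ for $t\ge1$,

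$$\|z^\circ\|_1\le|\operatorname{supp}z^\circ|+\mu(z^\circ)\le M+3(\Delta+1)\psi(z^\circ).\tag{2.11}$$

Obtain $\tilde z$ from $\bar z$ by replacing with zero all blocks of norm at most one. Then $\|\tilde z\|_1\le M$, $\psi(\tilde z)\le M\ln(1+M)$ and $\|S(\tilde z)-S(\bar z)\|_\infty\le\Delta$. Complementarity in (2.2) holds block by block, so $\langle S(\bar z)-g,z^\circ-\tilde z\rangle\ge0$. Hence

$$\langle S(z^\circ)-g,z^\circ-\tilde z\rangle\ge\langle S(\tilde z)-g,z^\circ-\tilde z\rangle\ge-\Delta\|z^\circ-\tilde z\|_1 .$$

Testing the variational inequality $P_0(g)$ at $\tilde z$, and using (2.7) and (2.11), we obtain

$$\lambda_0[\psi(z^\circ)-\psi(\tilde z)]\le\lambda_0\langle\nabla\psi(z^\circ),z^\circ-\tilde z\rangle\le2\Delta\|z^\circ-\tilde z\|_1\le4\Delta M+\tfrac12\lambda_0\psi(z^\circ).$$

Thus $\psi(z^\circ)\le CM\ln M$. It remains to use (2.11), the inclusion $\operatorname{supp}e\subseteq\mathcal N(\operatorname{supp}z^\circ)$, and the bound $|e_i|\le\Delta+\lambda_0\ln(1+|z_i^\circ|)$. □

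Our method is the call $\mathrm{Solve}(0,g)$ of the following procedure.

$$\begin{array}{l}
\mathrm{Solve}(\ell,g):\\[2pt]
\quad\text{Let }\sigma=\Phi(g/\lambda_\ell).\ \textbf{If }\ell=L,\textbf{ return }\sigma.\\[2pt]
\quad\text{Set } z_i=\sigma_i\text{ if }|\sigma_i|\le\tau_\ell,\text{ and } z_i=0\text{ otherwise.}\\[2pt]
\quad\textbf{Repeat } N\textbf{ times:}\\[2pt]
\qquad v=g+(\lambda_{\ell+1}-\lambda_\ell)\nabla\psi(z),\qquad g'=v-G_\ell(z)+G_{\ell+1}(z),\\[2pt]
\qquad\hat w=\mathrm{Solve}(\ell+1,g'),\\[2pt]
\qquad z=\Phi\big((v-G_\ell(\hat w))/\lambda_{\ell+1}\big).\\[2pt]
\quad\textbf{Return } z.
\end{array}\tag{2.12}$$

A call $\mathrm{Solve}(\ell,g)$ is *regular* if the solution $z^*$ of $P_\ell(g)$ satisfies $\omega(z^*)\le M_\ell$.

**Theorem 1** *Let $C_2$, and then $M$, be large enough. Under assumption (2.3), the initial call is regular. Every regular call makes only regular calls and returns a point $z\in Z$ with $\|z-z^*\|_2\le\delta_\ell$.*

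**Proof:** The first statement follows from (2.6) and (2.10). For the second we use downward induction in $\ell$. If $\ell=L$, then $\mu(z^*)\le6M_L\le\tau_L$. Hence $G_L(z^*)=0$ and $z^*=\sigma$.

Let $\ell<L$. We drop the index $\ell$ from $\tau,\lambda,G,\delta$, and mark level $\ell+1$ by a prime. Denote the iterates by $z^{(k)}$, and put $r_k=V^{1/2}(z^*,z^{(k)})$.

**1. The starting point.** Let $E=\mathcal N(J_\tau(z^*))$. For $i\notin E$ we have $G_i(z^*)=0$, so $\sigma_i=z_i^*$ and $|\sigma_i|\le\tau$. Therefore $z^{(0)}=z^*$ outside $E$, and

$$J_\tau(\sigma)\subseteq E,\qquad|E|\le6\Delta M_\ell/\tau.\tag{2.13}$$

If $E$ is empty, then $r_0=0$. Otherwise $\tau<6M_\ell$, and all blocks of $z^*$ and $z^{(0)}$ have norm at most $6M_\ell$. Since $V(z,w)\le\langle\nabla\psi(z)-\nabla\psi(w),z-w\rangle$,

$$r_0^2\le2\ln(1+6M_\ell)\sum_{i\in E}(|z_i^*|+\tau)\le CM_\ell\ln M.\tag{2.14}$$

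**2. One iteration.** Let $z$ be the current point, $z_+$ the next one, and $w$ the exact solution of $P_{\ell+1}(g')$. Denote

$$\beta=\lambda'-\lambda\ge\tfrac12\lambda',\qquad H=G-G'=F^{\tau'}-F^\tau,\qquad h(u)=\lambda\psi(u)-\langle g,u\rangle .$$

The points $w$, $z_+$ and $z^*$ minimize over $u\in Z$, respectively, the functions

$$\langle G'(w)+H(z),u\rangle+h(u)+\beta V(u,z),\qquad\langle G(\hat w),u\rangle+h(u)+\beta V(u,z),\qquad\langle G(z^*),u\rangle+h(u).$$

Up to affine terms, these functions are $\lambda'\psi$, $\lambda'\psi$ and $\lambda\psi$. So the optimality conditions give

$$\begin{aligned}
\langle G'(w)+H(z),w-z_+\rangle+h(w)-h(z_+)+\beta V(w,z)-\beta V(z_+,z)&\le-\lambda'V(z_+,w),\\
\langle G(\hat w),z_+-z^*\rangle+h(z_+)-h(z^*)+\beta V(z_+,z)-\beta V(z^*,z)&\le-\lambda'V(z^*,z_+),\\
\langle G(z^*),z^*-w\rangle+h(z^*)-h(w)&\le-\lambda V(w,z^*).
\end{aligned}$$

The three scalar products add up to

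$$\langle G(w)-G(z^*),w-z^*\rangle+\langle H(z)-H(w),w-z_+\rangle+\langle G(\hat w)-G(w),z_+-z^*\rangle .$$

By monotonicity of $S$, (2.8) and (2.4), the first term is at least $-4C_1\tau V(w,z^*)\ge-\lambda V(w,z^*)$. The second is at least $-4C_1\tau'[V(w,z)+V(z_+,w)]$, and $4C_1\tau'\le\beta/2$. Adding the three inequalities, we get

$$\lambda'V(z^*,z_+)+\tfrac12\beta V(w,z)\le\beta V(z^*,z)+\langle G(\hat w)-G(w),z^*-z_+\rangle.\tag{2.15}$$

This derivation is valid for every $\hat w\in Z$ and the corresponding $z_+$. Taking $\hat w=w$, we see that $V(w,z)\le2V(z^*,z)$. Hence, at $z=z^{(k)}$, Lemma 1 gives

$$\omega^{1/2}(w)\le M_\ell^{1/2}+4r_k.\tag{2.16}$$

**3. Convergence.** We show by induction in $k$ that $r_k\le r_0+1$. If this holds for $k$, then (2.14) and (2.16) give $\omega(w)\le CM_\ell\ln M$. The constant here does not depend on $C_2$, and we choose $C_2$ at least as large. Then the inner call is regular, so $\|\hat w-w\|_2\le\delta'$.

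Since $\beta/\lambda'=1-1/B$, we obtain from (2.15), Lemma 2 and Lemma 1 that

$$r_{k+1}^2\le\big(1-\tfrac1B\big)r_k^2+C\delta'r_{k+1}\big(M_\ell^{1/2}+r_{k+1}\big).$$

For large $M$ we have $C\delta'\le\frac1{2B}$. It follows that $r_{k+1}\le(1-\frac1{4B})r_k+C\delta'M_\ell^{1/2}$. The same holds for all earlier steps, so

$$r_{k+1}\le e^{-(k+1)/(4B)}r_0+CB\delta'M_\ell^{1/2}\le r_0+1 .$$

This completes the induction. The same estimate gives $r_N\le1$. By Lemma 1 and (2.14),

$$\|z^{(N)}-z^*\|_2\le CM_\ell^{1/2}r_N\le CM_\ell\Big(e^{-\frac14\ln^2M}\sqrt{\ln M}+B\delta M^{-2}\Big).$$

By (2.9), $M_\ell\le M^{3/2}$ and $\ln(1/\delta)=O(\ln^{3/2}M)$. So the right-hand side is at most $\delta$ for large $M$. □

## 3 Solving Huge-Scale Problems

As written, (2.12) works with full vectors. We now show that a call of level $\ell$ needs to touch only about $M/\tau_\ell$ blocks. Note that this can be much smaller than the support of its iterates.

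**Theorem 2** *Let $\Delta$ be fixed, and let (2.1) and (2.3) hold. Then method (2.12) can be implemented deterministically in*

$$M\exp\big(C\sqrt{\ln M\ln\ln M}\big)=M^{1+o(1)}\tag{3.1}$$

*operations. It lists the nonzero blocks of a point $\hat z\in Z$ with $\|\hat z-z^\circ\|_1\le M^{-2}$, where $z^\circ$ is the point described in Lemma 3.*

**Proof:** A call of level $\ell$ receives the list $J_{\tau_\ell}(\sigma)$ and a routine that computes any requested block $g_i$, and hence $\sigma_i$. It keeps a set $U\supseteq J_{\tau_\ell}(\sigma)$ and the blocks $z_i$, $i\in U$, in a balanced search tree. The invariant is

$$z_i=\sigma_i\quad\text{for } i\notin U.\tag{3.2}$$

Initially $U=J_{\tau_\ell}(\sigma)$. The output is returned in the same form. At level $L$ the set $U$ is empty.

The implementation rests on one observation:

$$\text{if } z_i=\sigma_i,\ \text{ then }\ \Phi_i(v/\lambda_{\ell+1})=\sigma_i.\tag{3.3}$$

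Indeed, $\Phi(v/\lambda_{\ell+1})$ minimizes the separable function $h(u)+\beta V(u,z)$ over $Z$. If $z_i=\sigma_i$, then $\sigma_i$ minimizes the $i$-th term of both summands.

One iteration is carried out as follows.

- **Preparing the inner call.** By (3.2) and (2.7), both $G_\ell(z)$ and $G_{\ell+1}(z)$ vanish outside $\mathcal N(U)$. We compute and store $g_i'$ for $i\in\mathcal N(U)$. Any other block is $g_i'=v_i$, and it is produced on request from $g_i$. By (3.3), the point $\sigma'=\Phi(g'/\lambda_{\ell+1})$ equals $\sigma$ outside $\mathcal N(U)$. So we find $J_{\tau_{\ell+1}}(\sigma')$ by scanning $\mathcal N(U)$.
- **Reading its result.** Let $U'$ be the set returned by the inner call. Outside $\mathcal N(U)\cup U'$ we have $\hat w_i=\sigma_i$ and $|\sigma_i|\le\tau_\ell$. So we find $J=J_{\tau_\ell}(\hat w)$ by scanning $\mathcal N(U)\cup U'$.
- **Updating the point.** We add $\mathcal N(J)$ to $U$ and recompute $z_i$ for $i\in U$. By (2.7) and (3.3), the invariant is preserved.

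All calls are regular by Theorem 1. In view of (2.5), $\omega^{1/2}(\hat w)\le M_{\ell+1}^{1/2}+1$, and so $|J|\le CM_{\ell+1}/\tau_\ell$. Together with (2.13), this gives at all times

$$|U|\le CNM_{\ell+1}/\tau_\ell .$$

A request for a block passes through at most $L$ levels and costs $O(L\ln M)$ operations. Thus one call of level $\ell$, without its inner calls, costs at most

$$CN^2L\ln M\cdot M_{L+1}/\tau_\ell .$$

The number of such calls is $N^\ell\le\tau_\ell(2\ln^2M)^\ell$. The factors $\tau_\ell$ cancel, and by (2.9) the sum over all levels is at most $MB^C$. This is (3.1).

At level zero, $\sigma$ vanishes outside $I_0$. So the initial list is found in $O(M)$ operations, and $\hat z$ is supported in $I_0\cup U$. The vector $\hat z-z^\circ$ has at most $M^2$ nonzero blocks. Hence $\|\hat z-z^\circ\|_1\le M\delta_0=M^{-2}$. □

**Corollary 1** *Fix $\Delta$ and $p\in[1,\infty)$. Let (2.1) hold, and let (2.2) have a solution with a known bound $\|\bar z\|_p\le R$. Then, for $\epsilon\le R/2$, a point $z\in Z$ with*

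$$\|z-\pi_Z(z-S(z)+g)\|_\infty\le\epsilon$$

*can be found deterministically in $(|I_0|+(R/\epsilon)^p)^{1+o(1)}$ operations.*

**Proof:** Take $M\ge|I_0|$ and $\eta=RM^{-1/p}$. The operator $S(\eta z)/\eta$ satisfies (2.1), and $\mu(\bar z/\eta)\le\|\bar z/\eta\|_p^p\le M$. Apply Theorem 2 to the scaled problem with the bound $2M$. By (2.10), the residual of $\hat z$ is at most $C\ln M$. In the original units it is at most $CRM^{-1/p}\ln M$. Choose $M$ so that this does not exceed $\epsilon$. □

## 4 Application: Linear Conic Problems

Let $K=K_1\times\dots\times K_n$, where the $K_j$ are closed convex cones in spaces of dimension at most $\Delta$. Write $(Ax)_i=\sum_j\langle A_{ij},x_j\rangle$. For $p,q\in[1,\infty]$ and known numbers $X,Y$, we consider problems (1.1) with the following properties.

- **(A1)** We have $|A_{ij}|\le1$. Each row $i$ and each column $j$ has at most $\Delta$ nonzero entries $A_{ij}$.
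- **(A2)** We are given a list of $n_0$ indices containing all rows with $b_i\ne0$ and all columns with $c_j\notin K_j^*$.
- **(A3)** There is an optimal pair with zero duality gap such that $\|x^*\|_p\le X$ and $\|y^*\|_q\le Y$. Also $\|c\|_\infty\le\Delta Y$.

The last inequality asks of $c$ the same bound that $A^*y^*$ satisfies automatically. A pair $x\in K$, $y\in R^m$ is called an *$\epsilon$-solution* if

$$\begin{gathered}|\langle c,x\rangle-f^*|\le\epsilon,\qquad|\langle b,y\rangle-f^*|\le\epsilon,\\ Y\|Ax-b\|_{q'}\le\epsilon,\qquad X\min_{s\in K^*}\|c-A^*y-s\|_{p'}\le\epsilon.\end{gathered}\tag{4.1}$$

For $(p,q)=(1,2)$, the primal residual is Euclidean and the dual residual is uniform, as in [18]. Recall the definitions (1.2), and let $\gamma\ge2$.

**Theorem 3** *Fix $\Delta$, $p$ and $q$ with $\theta>0$. Under (A1)–(A3), method (2.12) finds an $\epsilon$-solution deterministically in*

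$$\big(n_0+\gamma^{1/\theta}\big)^{1+o(1)}$$

*operations, independently of $m$ and $n$.*

**Proof:** Since $\theta>0$, both $p$ and $q$ are finite. Take $M\ge n_0$, and measure $x$ and $b$ in units $\xi=XM^{-1/p}$, and $y$ and $c$ in units $\eta=YM^{-1/q}$. In these units,

$$\|x^*\|_p\le M^{1/p},\qquad\|y^*\|_q\le M^{1/q},\qquad\|b\|_\infty,\|c\|_\infty\le\Delta M.$$

The optimality conditions for (1.1) have the form (2.2) with

$$z=(x,y),\qquad Z=K\times R^m,\qquad S(z)=(-A^*y,\ Ax),\qquad g=(-c,\ b).$$

Condition (2.1) holds with neighborhoods of size $\Delta+1$. Since $\mu(x^*,y^*)\le\|x^*\|_p^p+\|y^*\|_q^q\le2M$, condition (2.3) holds with the bound $3M$.

Let $z^\circ=(x^\circ,y^\circ)$ and $e=(e_x,e_y)$ be as in Lemma 3. Then

$$Ax^\circ=b+e_y,\qquad c-e_x-A^*y^\circ\in K^*,\qquad\langle c,x^\circ\rangle-\langle b,y^\circ\rangle=\langle e,z^\circ\rangle.\tag{4.2}$$

By (2.10), $\|e\|_t\le CM^{1/t}\ln^2M$ for all $t\in[1,\infty]$, and $|\langle e,z^\circ\rangle|\le CM\ln^2M$. By Hölder's inequality,

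$$\begin{aligned}
\langle c,x^\circ\rangle&\ge\langle A^*y^*,x^\circ\rangle=f^*+\langle e_y,y^*\rangle\ge f^*-CM\ln^2M,\\
\langle b,y^\circ\rangle&=\langle A^*y^\circ,x^*\rangle\le f^*-\langle e_x,x^*\rangle\le f^*+CM\ln^2M.
\end{aligned}$$

In view of (4.2), all four left-hand sides in (4.1) are at most $CM\ln^2M$ at $z^\circ$. Passing to the point $\hat z$ of Theorem 2 changes them by at most $C$. In the original units they are therefore bounded by

$$C\xi\eta M\ln^2M=CXYM^{-\theta}\ln^2M.$$

It suffices to take $M=n_0+(C\gamma\ln^2\gamma)^{1/\theta}$ with a large enough constant $C$. □

## 5 Lower complexity bounds

A *query* to a row or a column returns its nonzero entries, their positions, and the corresponding block of $b$ or $c$. Quantum algorithms may query in superposition. Consider all problems, of all dimensions, that satisfy (A1)–(A3) with $n_0\le\Delta$ and $XY/\epsilon\le\gamma$. Let $Q(\gamma)$ be the worst-case number of queries needed to find $f^*$ within $\epsilon$ with probability at least $\frac23$.

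Our hard problems describe games of one player against chance. The position at time $t=0,\dots,t_*$ is a binary string of a prescribed length $l_t$, where $l_0=0$ and $l_{t_*}=1$. The move at time $t$ acts at a prescribed place in the string and has one of four prescribed types:

- a fair random bit is inserted;
- a bit chosen by the player is inserted;
- a bit equal to a given function of the position is inserted;
- a bit is erased.

The *value* of the game is the largest probability with which the player can make the final bit equal to one. Let $h_t$ be the number of bits in the position at time $t$ that were not inserted by chance.

**Lemma 4** *Let $p,q\in[1,\infty]$ and $\Delta\ge4$. For every such game there is a linear program satisfying (A1)–(A3) with $n_0=2$, in which $-f^*$ is the value of the game and*

$$X=\sum_t2^{h_t}2^{\theta l_t/2},\qquad Y=2\sum_t2^{\theta l_t/2}.\tag{5.1}$$

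**Proof:** Introduce a row for every pair $(t,u)$, $u\in\{0,1\}^{l_t}$, and a column for every action available at $(t,u)$. There are two actions when the player moves, and one otherwise, including at time $t_*$. The column has entry $1$ in row $(t,u)$. For $t<t_*$, it also has minus the transition probabilities in the rows $(t+1,u')$. Every column has at most three nonzero entries, and every row at most four.

Let $b$ be the coordinate vector of the initial row. Let $c$ equal $-1$ on the action at $(t_*,1)$, and zero elsewhere. Take $K=R^n_+$.

Let $-y^*(t,u)\in[0,1]$ be the value of the game started from $(t,u)$. Fix an optimal strategy that assigns one action to each pair $(t,u)$, and let $x^*$ list the probabilities with which the actions are used. Both vectors are feasible, and both objective values equal minus the value of the game. So they are optimal. The random bits in a position are independent and uniform, whatever the strategy. Hence at time $t$ the vector $x^*$ has at most $2^{l_t}$ nonzero entries, each at most $2^{h_t-l_t}$.

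Put $\alpha=\frac12(\frac1q+1-\frac1p)\in[0,1]$ and $w_t=2^{-\alpha l_t}$. Multiply the columns of time $t$, with their costs, by $w_t$. Divide the rows of time $t$, with their right-hand sides, by $2w_t$. Since $|l_{t+1}-l_t|=1$, all entries remain at most one in absolute value. The parts of the new solutions at time $t$ satisfy

$$\|x^*_t\|_p\le2^{h_t}2^{(1/p-1+\alpha)l_t}=2^{h_t}2^{\theta l_t/2},\qquad\|y^*_t\|_q\le2\cdot2^{(1/q-\alpha)l_t}=2\cdot2^{\theta l_t/2}.$$

Summation over $t$ gives (5.1). Finally, $\|c\|_\infty\le1\le Y$. □

We now hide one bit in many labels, in such a way that a game with small $h_t$ can still verify it. Let $\mathbb F$ be the field with $D=2^\kappa$ elements, and let $1\le d<D$. Consider the tree whose nodes are the words $v$ over $\mathbb F$ of length at most $T$. Given a root label $s(\emptyset)\in\mathbb F$, we label the other nodes as follows. For each inner node $v$, draw a polynomial $P_v$ of degree at most $d$. Its coefficient at $\zeta^d$ is $s(v)$, and its other coefficients are uniform and independent. Put $s(v\zeta)=P_v(\zeta)$ for $\zeta\in\mathbb F$.

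**Lemma 5** *The joint distribution of fewer than $(d+1)^T$ leaf labels does not depend on the root label.*

**Proof:** We use induction in $T$, the case $T=0$ being trivial. Call a child of the root heavy if its subtree contains at least $(d+1)^{T-1}$ of the chosen leaves. There are at most $d$ heavy children, so their labels are uniform and independent for any root label. Given the labels of all children, the subtrees are independent. By induction, the chosen labels below any other child have a distribution that does not depend on the label of that child. □

**Theorem 4** *Fix $\Delta\ge4$ and $p,q\in[1,\infty]$. The following statements hold for deterministic, randomized and quantum algorithms alike. The lower bounds hold already for $K=R^n_+$.*

1. *If $\theta>0$, then $Q(\gamma)=\gamma^{1/\theta+o(1)}$ as $\gamma\to\infty$.*
2. *If $\theta=0$, then $2^{\Omega(\gamma^{1/7})}\le Q(\gamma)\le2^{O(\gamma)}$ as $\gamma\to\infty$.*
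3. *If $\theta<0$, then $Q(\gamma)=\infty$ for all $\gamma$ above a constant depending on $\theta$.*

**Proof:** Fix a labeling as above with $s(\emptyset)\in\{0,1\}$, and an integer $k\ge0$. The game begins by inserting $k$ random bits, which are never used. It then keeps a node $v$, a claim $a\in\mathbb F$ and a flag. Initially $v=\emptyset$, $a=1$, and the flag is one. Each of $T$ rounds runs as follows.

- The player writes the coefficients of a polynomial $P$ of degree at most $d$.
- Chance appends a uniform element $\zeta\in\mathbb F$ to $v$.
- The new claim $P(\zeta)$ is written. The new flag is one exactly when the old flag is one and the coefficient of $P$ at $\zeta^d$ equals the old claim.
- The polynomial, the old claim and the old flag are erased.

After that we write the output bit. It is one exactly when the flag is one and $a=s(v)$. All other bits are then erased, the $k$ initial bits last. With $h=(d+3)\kappa+3$, we have

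$$h_t\le h,\qquad l_t\le k+\kappa T+h,\qquad t_*=2k+O(hT).\tag{5.2}$$

If $s(\emptyset)=1$, the player wins surely by writing $P=P_v$ in each round. Let $s(\emptyset)=0$. Call a position between rounds bad if the flag is zero or $a\ne s(v)$. The initial position is bad. From a bad position, either the new flag is zero or $P\ne P_v$. Distinct polynomials agree at no more than $d$ points, so the next position is bad with probability at least $1-d/D$. Thus the value is at most $1-(1-d/D)^T$. Consequently, for

$$\epsilon=\tfrac13(1-d/D)^T,$$

an $\epsilon$-approximation of $f^*$ in the program of Lemma 4 reveals $s(\emptyset)$.

The labels enter only through the move that writes the output bit. So each row and each column depends on at most one leaf label, and its index determines that leaf. Hence every entry of the unitary query operator is a polynomial of degree at most one in the indicators $[s(v)=a]$, where $v$ is a leaf. After $Q$ queries the amplitudes have degree at most $Q$, and the probability of any answer has degree at most $2Q$ [5]. If $2Q<(d+1)^T$, then by Lemma 5 its expectation is the same for both root labels. Therefore every correct algorithm needs

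$$Q\ge\tfrac12(d+1)^T.\tag{5.3}$$

**1.** Let $\theta>0$. Fix $D$, and take $k=0$ and $d=D/2$. By (5.1) and (5.2), $XY/\epsilon\le C_DT^2(2D^\theta)^T$, where $C_D$ does not depend on $T$. Take the largest $T$ for which this bound is at most $\gamma$. Then (5.3) gives

$$\liminf_{\gamma\to\infty}\frac{\ln Q(\gamma)}{\ln\gamma}\ge\frac{\ln(D/2)}{\ln(2D^\theta)} .$$

The right-hand side tends to $1/\theta$ as $D\to\infty$. The upper bound is Theorem 3.

**2.** Let $\theta=0$. Take $k=0$, $d=1$ and $2T\le D<4T$. Then $\epsilon\ge\frac16$ and $2^h=8D^4$, so $XY/\epsilon=O(T^6\ln^2T)$. This is at most $T^7$ for large $T$, while $Q\ge2^{T-1}$.

For the upper bound, join row $i$ to column $j$ whenever $A_{ij}\ne0$. Read all rows and columns at distance at most $R=\lceil2\Delta\gamma\rceil$ from the list in (A2). This takes $2^{O(\gamma)}$ queries. Consider two admissible problems that agree with the answers, and denote their values by $f_1$ and $f_2$. Let $x$ be the primal solution of the first and $y$ the dual solution of the second, as provided by (A3).

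For $1\le t\le R$, let $J_t$ be the set of columns at distance at most $t$. By (A2) and the feasibility of $y$,

$$f_1\ge\sum_{j\in J_t}\langle c_j,x_j\rangle\ge\sum_iy_i\sum_{j\in J_t}\langle A_{ij},x_j\rangle .$$

For rows at distance less than $t$, the inner sum is $b_i$. These rows cover the support of $b$, so they contribute exactly $f_2$. Each remaining term involves a column at distance $t-1$ or $t$. So each pair $(i,j)$ appears among the remaining terms for at most two values of $t$. Since $q=p'$, Hölder's inequality gives $\sum_{A_{ij}\ne0}|y_i||x_j|\le\Delta XY$. Averaging over $t$, we get

$$f_1\ge f_2-2\Delta XY/R\ge f_2-\epsilon .$$

By symmetry, $|f_1-f_2|\le\epsilon$. Thus we may output the value of any admissible problem that agrees with the answers.

**3.** Let $\theta<0$. Take $d$ and $D$ as in part 2. During the first $k$ moves, and again during the last $k$ moves, we have $h_t\le1$ and all lengths $l_t$ are distinct. These moves contribute convergent geometric series to (5.1). For the other $O(hT)$ moves we have $l_t\ge k$, and we choose $k$ so large that their total contribution is at most one. Then $X$, $Y$ and $1/\epsilon$ are bounded by a constant depending only on $\theta$. At the same time, $Q\ge2^{T-1}$ with arbitrary $T$. □

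## References

[1] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. *FOCS* (2006).

[2] A. Andoni, R. Krauthgamer, Y. Pogrow. On solving linear systems in sublinear time. *ITCS* (2019).

[3] J. van Apeldoorn, A. Gilyén. Quantum algorithms for zero-sum games. arXiv:1904.03180 (2019).

[4] S. Apers, S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215 (2023).

[5] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, **48** (2001).

[6] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Coordinate methods for matrix games. *FOCS* (2020); arXiv:2009.08447.

[7] M. B. Cohen, A. Sidford, K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. *ITCS* (2021).

[8] F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

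[9] U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. *ALT* (2020).

[10] M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, **18** (1995).

[11] D. Kane, S. Kutin. Quantum interpolation of polynomials. *Quantum Information and Computation*, **11** (2011).

[12] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026).

[13] G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. Preprint (2021).

[14] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, **39** (1992).

[15] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, **15** (2004).

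[16] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, **103** (2005).

[17] Yu. Nesterov. Subgradient methods for huge-scale optimization problems. *Mathematical Programming*, **146** (2014).

[18] Yu. Nesterov, S. Shpirko. Primal-dual subgradient method for huge-scale linear conic problems. Preprint (2012); *SIAM Journal on Optimization*, **24** (2014).

[19] A. Shamir. How to share a secret. *Communications of the ACM*, **22** (1979).

[20] A. Sidford, K. Tian. Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. *FOCS* (2018); arXiv:1808.01278.

[21] D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications*, **35** (2014).
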